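# Tight Bounds for Batch Mode Adaptive Submodular Cover under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expert annotations are usually collected in batches, and a batch is often required to be diverse, *e.g.*, to contain at most one image per patient. Zhu, Zhang, Liu and Metaxas modeled this as adaptive submodular optimization with a matroid constraint on each batch, and proposed a greedy algorithm. We study the expected number of batches needed to bring an integer-valued, monotone, adaptive submodular objective to its maximum $Q$ on a pool of $n$ samples. For every matroid, we prove that greedy is within a factor $O\big(\frac{\log n}{\log\log n}(1+\frac{\log Q}{\log\log n})\big)$ of the optimum, even if the optimum sees each label immediately. For general objectives with non-binary labels, we prove a matching NP-hardness result under a partition matroid, for succinctly described instances and any efficiently computable bound on $Q$ that is superpolylogarithmic and at most quasi-polynomial. For polynomially bounded $Q$, the approximation threshold is therefore $\Theta((\log n/\log\log n)^2)$. The $O(\log Q)$ guarantees previously stated for general objectives fail unconditionally.

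## 1 Introduction

Labeling medical images takes expert time, and an expert cannot be consulted again after every single image. Active learners therefore request labels in batches. Since images of one patient tend to be redundant, Zhu *et al.* [19] divide the pool into clusters and allow each batch at most one image per cluster. Their algorithm, BGAL-PMC, fills each batch greedily under this partition matroid constraint. It extends BatchGreedy of Chen and Krause [5], which limits only the batch size.

Both papers state that, for adaptive submodular objectives, greedy uses at most logarithmically more batches than the best batch policy. Two difficulties remain. 1) The natural proof treats a batch as one query. This requires diminishing returns for whole batches, whereas adaptive submodularity provides them only for single samples. 2) A comparison between batch policies does not measure what is lost by waiting until the end of a batch to see its labels.

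In this work we address both for general adaptive submodular objectives. For pool size $n$ and target value $Q$, put

$$\Lambda(n,Q)=\frac{\ln n}{\ln\ln n}\Big(1+\frac{\ln Q}{\ln\ln n}\Big).$$

We show that greedy is an $O(\Lambda)$-approximation under every matroid, even against a fully sequential benchmark. For the range of $Q$ given in the abstract, we show that $\Lambda$ is also the order of the worst-case loss from batching, of the worst-case ratio of greedy to the best batch policy, and of the NP-hardness threshold. So the algorithm of [19] is optimal up to a constant factor, although its ratio is larger than was stated. Our lower bounds use non-binary labels and a specially built objective. They do not apply to the version-space objective used in the experiments of [19].

**Related Work in Adaptive Submodular Cover.** Golovin and Krause introduced adaptive submodularity [12] and studied maximization under a matroid constraint on the entire selected set [11]. Nan and Saligrama [17] found a gap in their analysis of sequential cover. Logarithmic bounds were later proved by Esfandiari *et al.* [8] and by Al-Thani *et al.* [2], who obtain $4(1+\ln Q)$. Harris and Nagarajan [14] showed that the originally stated bound fails by a constant factor.

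For batches, the closest work is [8]. It attains a logarithmic approximation to the number of labels in $O(\log n\log(nQ))$ rounds, with no constraint on the batches, and proves a logarithmic lower bound on rounds for maximization. The tradeoffs in [1,10] concern independent labels or explicitly listed scenarios. One phase of our hard instance follows the geometrically shrinking hidden layers of [3,8]. The new step is to compose many phases so that they cannot be explored in parallel. Our upper bound uses, as a potential, an objective from fair resource allocation [16].

## 2 Approach

### 2.1 Problem Definition

Each sample $x$ in a pool $\mathcal U$ of size $n$ has a random label $y_x$ in a finite set $\mathcal Y$. The labels have an arbitrary joint distribution $P$. An *observation* is a set $S\subseteq\mathcal U\times\mathcal Y$ of sample-label pairs with $P(S)>0$. For $B\subseteq\mathcal U$, write $y_B=\{(x,y_x):x\in B\}$.

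The objective is a function $f:2^{\mathcal U\times\mathcal Y}\to\{0,\dots,Q\}$, where $Q\ge1$ and $f(y_{\mathcal U})=Q$ almost surely. A policy must request labels until its observation satisfies $f(S)=Q$.

We are also given a loopless matroid on $\mathcal U$. Let $\chi(A)$ be the least number of independent sets that cover $A$. We use two benchmarks.

- A *batch policy* selects an independent set in each round and then sees its labels. $\mathrm{OPT}$ is the least expected number of rounds.
- A *sequential policy* sees each label immediately and pays $\chi(A)$, where $A$ is the set it eventually labels. $T$ is the least expected payment.

Clearly $1\le T\le\mathrm{OPT}$. A *cardinality constraint* allows at most $k$ samples per batch. A *partition constraint* allows at most one sample per cluster. The constraint in [19] imposes both and is again a matroid.

### 2.2 Adaptive Submodular Objectives

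The expected gain of a batch is

$$\Delta(B\mid S)=\mathbb E[f(S\cup y_B)-f(S)\mid S].$$

We write $\Delta(x\mid S)$ when $B=\{x\}$. It is zero if $x$ is already labeled. We assume the following properties:

- $f(\varnothing)=0$; (**Normalized**)
- $f(S_1)\le f(S_2)$ whenever $S_1\subseteq S_2$; (**Monotonic**)
- $\Delta(x\mid S_2)\le\Delta(x\mid S_1)$ for all observations $S_1\subseteq S_2$. (**Adaptive Submodular**)

The papers [5,19] also require $f$ to be submodular on $2^{\mathcal U\times\mathcal Y}$. Our upper bound does not need this, and all our hard instances satisfy it.

### 2.3 Greedy Selection under a Matroid Constraint

Algorithm 1 is the selection rule of [19], written for an arbitrary matroid and with exact expectations. Ties are broken by any fixed rule.

> **Algorithm 1.** Batch greedy under a matroid constraint
>
> 1. Set $S=\varnothing$.
> 2. While $f(S)<Q$:
>    - Set $B=\varnothing$.
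>    - While some unlabeled $x\notin B$ keeps $B\cup\{x\}$ independent, add such an $x$ maximizing $\Delta(B\cup\{x\}\mid S)$.
>    - Request the labels of $B$ and replace $S$ by $S\cup y_B$.

**Theorem 1.** *Let $f$ be normalized, monotonic and adaptive submodular, and let $m\ge\max\{16,\chi(\mathcal U)\}$. For every $D\in[16,m]$, the expected number of rounds of Algorithm 1 is at most*

$$4D(1+\ln Q)\,T+84\,(\log_D m)\big(6+\log_D(QT)\big).\tag{1}$$

*In particular, it is $O(\Lambda(m,Q))\cdot T$.*

All proofs are in the supplemental material below. One may always take $m=\max\{16,n\}$. Under a partition constraint, $\chi(\mathcal U)$ is the size of the largest cluster, so the ratio depends only on that size and on $Q$. Taking $D=16$ also gives an $O(\ln Q)$ ratio whenever both $T$ and $Q$ are at least $\ln m$.

The proof distinguishes two kinds of rounds. If a batch gains nearly the largest possible sum of individual gains, a sequential argument applies. Otherwise, the individual gains of many samples must fall sharply. A smoothed version of the maximum weight of an independent set limits how often this can happen.

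## 3 Lower Bounds

**Settings:** Call an integer function $q(n)$ *admissible* if it is computable in time polynomial in $n$ and

$$\frac{\ln q(n)}{\ln\ln n}\to\infty,\qquad \ln q(n)\le(\ln n)^{O(1)}.$$

For example, $q(n)=n$ is admissible. Call an instance *tractable* if its labels are bit strings and it is specified by polynomial-size circuits that evaluate $f(S)$, $P(S)$ and $\Delta(B\mid S)$ exactly. Under a cardinality or partition constraint, Algorithm 1 runs in polynomial time on such instances.

**Results:** The first bounds need no complexity assumption.

**Theorem 2.** *Let $q$ be admissible. For all large $n$, under a cardinality constraint as well as under a partition constraint, there are instances with $n$ samples and $Q\le q(n)$ of each of the following kinds:*

*(a) $T\le2$ and $\mathrm{OPT}=\Omega(\Lambda(n,q(n)))$;*

*(b) $\mathrm{OPT}\le3$ and Algorithm 1 takes $\Omega(\Lambda(n,q(n)))$ rounds in expectation.*

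*Under either constraint, there are also instances with arbitrarily large $Q$ on which $\mathrm{OPT}\le3$ and Algorithm 1 takes $\Omega(Q^{1/6})$ rounds in expectation.*

The last assertion excludes every guarantee polylogarithmic in $Q$ alone. It contradicts the average-cost bound of [5] for general objectives. It likewise contradicts Theorem 1 of [19] when that theorem is read for general objectives, with $Q$ in place of the version-space target $|\mathcal H|-1$.

**Theorem 3.** *Let $q$ be admissible. There is $\gamma>0$ such that, for tractable instances with $n$ samples, $Q\le q(n)$ and a partition constraint, it is NP-hard to distinguish*

$$\mathrm{OPT}\le3\qquad\text{from}\qquad\mathrm{OPT}\ge\gamma\Lambda(n,q(n)).$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time batch policy has ratio $o(\Lambda(n,q(n)))$ on these instances. If $q(n)\ge n^{\Omega(1)}$, both statements also hold for a cardinality constraint.*

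## 4 Conclusion

For general adaptive submodular objectives with a polynomially bounded target, minimizing the expected number of matroid-constrained batches has approximation threshold $\Theta((\log n/\log\log n)^2)$. The greedy rule of Zhu *et al.* attains it, even against a benchmark with immediate feedback. Our lower bounds use labels of polynomial length. Whether binary labels permit a better ratio remains open.

## References

1. Agarwal, A., Assadi, S., Khanna, S.: Stochastic submodular cover with limited adaptivity. In: Proc. SODA (2019)
2. Al-Thani, H., Cui, Y., Nagarajan, V.: Minimum cost adaptive submodular cover. arXiv:2208.08351
3. Balkanski, E., Singer, Y.: The adaptive complexity of maximizing a submodular function. In: Proc. STOC (2018)
4. Benaloh, J., Leichter, J.: Generalized secret sharing and monotone functions. In: Proc. CRYPTO (1988)
5. Chen, Y., Krause, A.: Near-optimal batch mode active learning and adaptive submodular optimization. In: Proc. ICML (2013)
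6. Dinur, I., Safra, S.: On the hardness of approximating label-cover. Information Processing Letters 89(5) (2004)
7. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. STOC (2014)
8. Esfandiari, H., Karbasi, A., Mirrokni, V.: Adaptivity in adaptive submodularity. In: Proc. COLT (2021)
9. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study 8, 73–87 (1978)
10. Ghuge, R., Gupta, A., Nagarajan, V.: The power of adaptivity for stochastic submodular cover. In: Proc. ICML (2021)
11. Golovin, D., Krause, A.: Adaptive submodular optimization under matroid constraints. arXiv:1101.4450
12. Golovin, D., Krause, A.: Adaptive submodularity: Theory and applications in active learning and stochastic optimization. JAIR 42, 427–486 (2011)
13. Guillory, A., Bilmes, J.: Simultaneous learning and covering with adversarial noise. In: Proc. ICML (2011)
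14. Harris, B., Nagarajan, V.: Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995
15. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art (1983)
16. Mo, J., Walrand, J.: Fair end-to-end window-based congestion control. IEEE/ACM Transactions on Networking 8(5) (2000)
17. Nan, F., Saligrama, V.: Comments on the proof of adaptive stochastic set cover based on adaptive submodularity and its implications for the group identification problem. IEEE Transactions on Information Theory 63(11) (2017)
18. Shamir, A.: How to share a secret. Communications of the ACM 22(11) (1979)
19. Zhu, Y., Zhang, S., Liu, W., Metaxas, D.N.: Scalable histopathological image analysis via active learning. In: MICCAI 2014, Part III. LNCS 8675, pp. 369–376 (2014)

## Supplemental Material

### A Proof of Theorem 1

Let $S_t$ be the observation of Algorithm 1 before round $t$, and let $B_t$ be the batch it then selects. Define

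$$R_t=Q-f(S_t),\quad G_t=\Delta(B_t\mid S_t),\quad w_t(x)=\Delta(x\mid S_t),\quad W_t=\max_{I\text{ independent}}w_t(I),$$

where $w(I)=\sum_{x\in I}w(x)$. Both $w_t$ and $W_t$ are nonincreasing along every run. Sums and maxima over $t$ range over the rounds that take place, of which there are at most $n$. Let $\mathcal P$ be the convex hull of the indicator vectors of independent sets.

We begin with the exchange argument of [9].

**Lemma 1.** *For every $z\in\mathcal P$ determined by $S_t$, we have $\mathbb E[z\cdot w_{t+1}\mid S_t]\le G_t$.*

*Proof.* The increment of $\Delta(\cdot\mid S_t)$ from adding $x$ to $B$ equals $\mathbb E[\Delta(x\mid S_t\cup y_B)\mid S_t]$. This is nonnegative and nonincreasing in $B$. At $B=B_t$ it equals $v(x)=\mathbb E[w_{t+1}(x)\mid S_t]$.

It suffices to prove $v(I)\le G_t$ for an independent set $I$ of unlabeled samples. We have $|I|\le|B_t|$. List $I$ as $x_1,x_2,\dots$ in nonincreasing order of $v$. By the exchange axiom, one of $x_1,\dots,x_i$ is available at the $i$-th greedy step. The increment at that step is therefore at least $v(x_i)$. Summing over $i$ proves the claim. ∎

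The next lemma is a version of the $4(1+\ln Q)$ bound of [2] for our benchmark.

**Lemma 2.** *In every round $W_t>0$. With $M=\max_tR_t/W_t$,*

$$\mathbb E M\le4T,\qquad \mathbb E\sum_t\frac{G_t}{W_t}\le4(1+\ln Q)T.$$

*Proof.* Let $C$ be the payment of an optimal deterministic sequential policy run on the same labels. Fix any observation $S$, and define $R,w,W$ from it as above. We claim that, for $u>0$,

$$R\cdot\Pr[C\le u\mid S]\le uW.\tag{2}$$

Run the sequential policy from the start, stopping before any query that would make its payment exceed $u$, and add its observations to $S$. By adaptive submodularity, each query $x$ has conditional expected gain at most $w(x)$. The queried set is covered by at most $u$ independent sets, so the total expected gain is at most $uW$. The gain is always nonnegative, and it equals $R$ when $C\le u$. This proves (2). Taking $u=n$ shows that $R>0$ implies $W>0$.

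For $a>0$, apply (2) with $u=a/2$ at the first round in which $R_t/W_t>a$. Given the history up to that round, $C>a/2$ has probability at least $1/2$. Hence $\Pr[M>a]\le2\Pr[C>a/2]$. Integrating over $a$ gives $\mathbb EM\le4T$.

Along every run, $\sum_t(R_t-R_{t+1})/R_t\le1+\ln Q$: the last term is $1$, and each earlier term is at most $\ln(R_t/R_{t+1})$. Since $G_t=\mathbb E[R_t-R_{t+1}\mid S_t]$,

$$\mathbb E\sum_t\frac{G_t}{W_t}=\mathbb E\sum_t\frac{R_t}{W_t}\cdot\frac{R_t-R_{t+1}}{R_t}\le(1+\ln Q)\,\mathbb EM.\qquad∎$$

Lemma 1 controls any independent set fixed before the round, whereas the set attaining $W_{t+1}$ depends on the new labels. The following potential connects the two. For $p\ge2$ and $r=1-1/p$, put

$$\Phi(w)=\max_{z\in\mathcal P}\sum_xw(x)z_x^{\,r}.$$

**Lemma 3.** *Let $w\ge0$ and $W=\max_{z\in\mathcal P}z\cdot w>0$. Then $W\le\Phi(w)\le m^{1/p}W$. If $z$ attains $\Phi(w)$, then for all $w'$ with $0\le w'\le w$,*

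$$\left(\frac{\Phi(w')}{\Phi(w)}\right)^{p}\le m^{1/p}\left(\frac{z\cdot w'}{W}\right)^{r}.\tag{3}$$

*Proof.* Indicator vectors give $\Phi(w)\ge W$. Since $w'(\mathcal U)\le mW$, Hölder's inequality gives, for every $u\in\mathcal P$,

$$\sum_xw'(x)u_x^{\,r}\le(u\cdot w')^r(mW)^{1/p}.\tag{4}$$

Taking $w'=w$ proves the upper bound on $\Phi(w)$.

From now on, sum only over samples with $w(x)>0$. Each of them has $z_x>0$. Otherwise, moving an $\varepsilon$ fraction of the way to the indicator of $\{x\}$ would gain $w(x)\varepsilon^r$ and lose only $O(\varepsilon)$. First-order optimality of $z$ therefore gives

$$\sum_xw(x)z_x^{-1/p}u_x\le\Phi(w)\qquad(u\in\mathcal P).$$

By Hölder's inequality and $w'\le w$,

$$\sum_xw'(x)u_x^{\,r}=\sum_x\big(w'(x)z_x^{-1/p}u_x\big)^r\big(w'(x)z_x^{\,r}\big)^{1/p}\le\Phi(w)^r\Big(\sum_xw'(x)z_x^{\,r}\Big)^{1/p}.$$

Maximizing over $u$ shows that the left side of (3) is at most $\sum_xw'(x)z_x^{\,r}/\Phi(w)$. Now apply (4) with $u=z$, and use $\Phi(w)\ge W$. ∎

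Call round $t$ *$D$-slow* if $G_t<W_t/D$.

**Lemma 4.** *Let $16\le D\le m^2$ and $\tau>0$. The expected number of $D$-slow rounds with $W_t\in(\tau,D\tau]$ is at most*

$$84\,(\log_Dm)\cdot\Pr\big[\text{some round has }W_t\in(\tau,D\tau]\big].$$

*Proof.* Take $p=4\log_Dm\ge2$, so that $m^{1/p}=D^{1/4}$. In a round of the stated kind, let $z$ attain $\Phi(w_t)$, and call the round *successful* if $z\cdot w_{t+1}\le2W_t/D$. By Lemma 1 and Markov's inequality, success has conditional probability at least $1/2$. After a success, (3) gives

$$\left(\frac{\Phi(w_{t+1})}{\Phi(w_t)}\right)^p\le D^{1/4}(2/D)^{1/2}\le D^{-1/8}.$$

The potential never increases, and it lies in $(\tau,D^{5/4}\tau]$ whenever $W_t\in(\tau,D\tau]$. Thus a run has at most $10p+1$ successes, and it has none if no round has $W_t$ in the interval. The expected number of rounds in question is at most twice the expected number of successes. Finally, $2(10p+1)\le21p=84\log_Dm$. ∎

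*Proof of Theorem 1.* Every round belongs to at least one of four classes.

*Rounds that are not $D$-slow.* Each has $DG_t/W_t\ge1$. By Lemma 2, their expected number is at most $4D(1+\ln Q)T$.

*$D$-slow rounds with $W_t\le QD$.* Use the intervals $(QD^{-i},QD^{1-i}]$ for $i\ge0$. Since $W_t\ge1/M$, a run visits at most $2+\log_D(Q\max\{1,M\})$ of them. By Jensen's inequality and Lemma 2, the expectation of this number is at most $3+\log_D(QT)$. Lemma 4 bounds the contribution by $84(\log_Dm)(3+\log_D(QT))$.

*Rounds with $QD<W_t\le2mQ$.* Put $D_i=D^{2^i}$, and use the intervals $(QD_i,QD_i^2]$ for those $i\ge0$ with $D_i\le2m$. Since $G_t\le Q$, every round in the $i$-th interval is $D_i$-slow. Lemma 4 bounds the contribution by $\sum_i84\cdot2^{-i}\log_Dm\le168\log_Dm$.

*Rounds with $W_t>2mQ$.* Covering $\mathcal U$ by at most $m$ independent sets, Lemma 1 gives $\mathbb E[W_{t+1}\mid S_t]\le mG_t\le mQ$. Each round of this class is therefore the last of the class with conditional probability at least $1/2$. The contribution is at most $2$.

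Adding the four bounds proves (1). For the last assertion, take $D=\max\{16,\sqrt{\ln m}\}$. Then $\ln D\ge\frac12\ln\ln m$ and $D=O(\ln m/(\ln\ln m)^2)$. Dividing (1) by $T\ge1$ gives $O(\Lambda(m,Q))$. ∎

### B The Hard Instance

Fix positive integers $J,L,h$ with $JL\ge2$. There will be $J$ phases of $L$ layers each. Set

$$K=JL,\quad k=2Kh,\quad H=kK,\quad\lambda=4K^3,\quad\beta=4K^2+1.$$

Let $X$ be a set of $2H\lambda^L$ *payoff samples*. A batch may contain at most $k$ of them.

**Depths.** For each $x\in X$ and phase $j\le J$, independently draw a depth $d_j(x)\in\{0,\dots,L\}$ with $\Pr[d_j(x)\ge\ell]=\lambda^{-\ell}$. In phase 1 only, change depth 0 to depth 1. Let $\theta$ be the table of all depths. For $1\le\ell\le L$, *layer* $(j,\ell)$ is the set $\{x:d_j(x)=\ell\}$. Put

$$Z_{(j-1)L+\ell}=\{x:d_j(x)\ge\ell\},\qquad Z_{K+1}=\varnothing.$$

Thus $Z_1=X$, and the sets $Z_i$ are nested within each phase.

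**Labels.** For each $i\le K$, independently share the secret $(Z_i,Z_{i+1})$ by Shamir's scheme [18] with threshold $h$. Explicitly, each bit of the secret is the constant term of an otherwise uniform polynomial of degree less than $h$, over the smallest prime field with more than $|X|$ elements. Each sample has its own fixed nonzero evaluation point. Any $h$ shares determine the secret, and fewer than $h$ shares are uniformly distributed.

The label of $x$ consists of its $J$ depths and its share of the $i$-th secret for every $i$ with $x\in Z_i$. Labeling $h$ samples of $Z_i$ therefore reveals $Z_i$ and $Z_{i+1}$.

We allow additional *key samples*, whose labels are generated from $\theta$ with fresh randomness. The objective will ignore them. A set of key samples is *blind* if the joint distribution of its labels does not depend on $\theta$.

**Objective.** For any set $S$ of sample-label pairs, let $c(S)$ count the pairs whose sample lies in $X$. Let $c_{j,\ell}(S)$ count those among them whose label reports depth $\ell$ in phase $j$. Writing $a^+=\max\{a,0\}$, define

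$$\delta_j=\sum_{\ell=1}^L(2h-c_{j,\ell})^+,\qquad a_j=\beta^{J-j}(4K^2\delta_j-c),$$

$$\rho=(H-c)^+\cdot\max\{0,a_1,\dots,a_J\},\qquad Q=\rho(\varnothing),\qquad f=Q-\rho.$$

A layer is *full* if $c_{j,\ell}\ge2h$. The target is reached if all layers are full, and also if $c\ge H$. In particular $f(y_{\mathcal U})=Q$. Moreover,

$$Q=4LH^2\beta^{J-1}\le h^2\beta^{J+2}.\tag{5}$$

The term $-c$ in $a_j$ gives every payoff sample a gain large enough to conceal its role in later phases.

**Lemma 5.** *The function $f$ is normalized, monotonic and submodular on all sets of pairs.*

*Proof.* It suffices to consider payoff pairs. We use two standard closure properties; see [15] and [13], respectively.

First, if $u,v$ are supermodular and $u-v$ is nonincreasing, then $\max\{u,v\}$ is supermodular. If the same function attains the maximum at two sets $A,A'$, the required inequality is immediate. Otherwise it follows from

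$$u(A)+v(A')=v(A)+v(A')+(u-v)(A)\le v(A\cup A')+u(A\cap A').$$

Second, a product of nonnegative, nonincreasing, supermodular functions $u,v$ is supermodular. Its decrease on adding a pair $e$ to $A$ is

$$[u(A)-u(A+e)]\,v(A)+u(A+e)\,[v(A)-v(A+e)],$$

and each factor is nonnegative and nonincreasing in $A$.

Each $a_j$ is supermodular, and adding a pair decreases it by an amount between $\beta^{J-j}$ and $\beta^{J-j+1}$. Adding a pair therefore decreases $\max\{0,a_{j+1},\dots,a_J\}$ by at most $\beta^{J-j}$. So $a_j-\max\{0,a_{j+1},\dots,a_J\}$ is nonincreasing. By the first property and downward induction, $\max\{0,a_1,\dots,a_J\}$ is supermodular. It is also nonnegative and nonincreasing, as is the supermodular function $(H-c)^+$. The second property completes the proof. ∎

**Lemma 6.** *The function $f$ is adaptive submodular, whatever key samples are added.*

*Proof.* Let $S$ be an observation, let $x$ be an unlabeled payoff sample, and put $S'=S\cup\{(x,y_x)\}$. We show that $S$ determines $\rho(S')$. This is clear if $c(S')\ge H$, so assume $c(S')<H$.

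Let $j$ be the first phase with $c_{j,L}(S)<h$, or $j=J$ if there is none. Consider any phase $i\le j$. Its first set $Z_{(i-1)L+1}$ is known from $S$, because it is either $X$ or is revealed by the last layer of the previous phase. Every full layer is also known. Adding $x$ decreases $\delta_i$ by one if $x$ belongs to the first set of phase $i$ and to none of its full layers. Otherwise $\delta_i$ is unchanged. Hence $S$ determines $a_1(S'),\dots,a_j(S')$.

If $j<J$, then $\delta_j(S')\ge h$, so $a_j(S')\ge\beta^{J-j}H$. For $i>j$,

$$a_i(S')\le\beta^{J-j-1}\cdot4LH\le\beta^{J-j}H.$$

The later phases thus do not affect the maximum, and $\rho(S')$ is determined.

Key samples and labeled samples have gain zero. Consequently, for every $x$ and every possible labeling $y$ extending $S$, we have $\Delta(x\mid S)=f(S\cup\{(x,y_x)\})-f(S)$. Given observations $S_1\subseteq S_2$, choose a possible labeling extending $S_2$ and apply Lemma 5. ∎

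**Lemma 7.** *With batches of size at most $k$, a batch policy that knows $\theta$ can finish in at most two rounds in expectation. Without key samples or knowledge of $\theta$, we have $T\le2$.*

*Proof.* The size of each layer is binomial, with mean $\mu\ge2H=4K^2h$. By Chebyshev's inequality, it is less than $2h$ with probability at most $4/\mu\le1/K^2$. So, with probability at least $1-1/K$, every layer has at least $2h$ samples. In that event, a policy that knows $\theta$ fills all layers with one batch. Otherwise it labels $H$ samples in $K$ batches.

The sequential policy looks at the first phase $j$ with $\delta_j>0$. It knows the first set and the full layers of that phase. It labels a new sample in the first set and outside the full layers, which decreases $\delta_j$. If every layer has at least $2h$ samples, such a sample always exists, and the policy finishes within $\sum_j\delta_j(\varnothing)=k$ queries. If it gets stuck, it continues to $H$ queries in total and pays at most $K$.

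Both expected costs are at most $1+K/K=2$. ∎

**Lemma 8.** *Suppose a batch policy labels at most $k$ payoff samples per round, and the key samples it labels in its first $K-1$ rounds always form a blind set. Then it needs at least $K$ rounds with probability at least $1/2$.*

*Proof.* We may assume that the policy is deterministic. Call a payoff sample labeled in round $t$ *early* if it belongs to some $Z_i$ with $i>t$. Its label shows whether it is early.

Fix a history before round $t\le K-1$ with fewer than $h$ early samples. Each $Z_i$ with $i\ge t$ then has fewer than $h$ labeled samples. As a function of $\theta$, the likelihood of this history is the product of:

- the indicator that the labeled samples have the reported depths;
- the probabilities of the observed shares of secrets $i<t$, which depend only on $Z_1,\dots,Z_t$;
- the probabilities of the other observed shares and of the key labels, which are constant.

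Hence, given the history and $Z_1,\dots,Z_t$, the depths of an unlabeled sample have the same distribution as given $Z_1,\dots,Z_t$ alone. In particular, the sample belongs to any fixed $Z_i$ with $i>t$ with probability at most $1/\lambda$. Round $t$ therefore produces at most $kK/\lambda$ early samples in expectation.

Count early samples through round $K-1$, stopping after any round in which the count reaches $h$. The expected count is at most $kK^2/\lambda=h/2$. With probability at least $1/2$, there are thus fewer than $h$ early samples after $K-1$ rounds. In that event $Z_K$, which is layer $(J,L)$, has fewer than $h$ labeled samples, so $\delta_J>h$. Also $c\le k(K-1)<H$. Both factors of $\rho$ are then positive. ∎

### C Proofs of Theorems 2 and 3

**Parameters.** Write $q=q(n)$, and suppose $\ln q\le(\ln n)^b$ for a constant $b\ge1$. With $\varepsilon=1/(12b+16)$, choose

$$L=\Big\lfloor\frac{\varepsilon\ln n}{\ln\ln n}\Big\rfloor,\qquad J=\Big\lfloor\frac{\varepsilon\ln q}{\ln\ln n}\Big\rfloor,\qquad 1\le h\le\min\{n,q\}^{1/8}.\tag{6}$$

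Admissibility gives $K=\Theta(\Lambda(n,q))$ and $K\le(\ln n)^{b+1}$. For large $n$ we have $\beta\le\lambda\le(\ln n)^{3b+4}$, so $\lambda^L\le n^{1/4}$ and $\beta^J\le q^{1/4}$. By (5), $Q\le q$. Also $k|X|=8K^3h^2\lambda^L\le n/4$. We pad the pool to size $n$ with samples that have constant labels and are ignored by $f$. Under a partition constraint, they join an existing cluster.

**Copying.** To express a limit of $k$ samples by a partition constraint, replace each sample concerned by $k$ copies with the same label, one in each of $k$ clusters. Evaluate $f$ on the set of original pairs represented. This preserves monotonicity and submodularity. It also preserves adaptive submodularity, since the conditional gain of a copy is that of its original. A batch represents at most $k$ originals, and any $k$ originals can be placed in distinct clusters. Lemmas 7 and 8 therefore still apply.

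*Proof of Theorem 2.* Use (6) with $h=1$ and batch size $k$. For the partition version, copy all samples other than the padding.

For (a), add no key samples. Lemmas 7 and 8 give $T\le2$ and $\mathrm{OPT}\ge K/2$.

For (b), add one key sample with label $\theta$. Querying it first gives $\mathrm{OPT}\le3$. Its increment is always zero. Algorithm 1 can therefore add it to a partial batch $B$ only if all payoff samples have increment zero. This also holds in the partition version, since a free cluster offers a copy of every unlabeled original.

In that situation, all individual gains vanish almost surely once $B$ is labeled. By (2), the target is then reached. So the key can be selected only in the last round, and omitting it does not change the number of rounds. Lemma 8 gives an expectation of at least $K/2$.

For the last assertion, use the construction in (b) with $J=h=1$ and $L\to\infty$. By (5), $K\le Q\le125K^6$. ∎

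*Proof of Theorem 3.* A Label Cover instance consists of a bipartite graph with edge set $E$, a set of colors, and a nonempty set of accepted color pairs for each edge. Its value is the largest fraction of edges accepted under a coloring of the vertices. Let $\nu$ be its size, which bounds both $|E|$ and the number of colors. Dinur and Steurer [7] proved that, for every constant $a>0$, it is NP-hard to distinguish value $1$ from value at most $(\ln\nu)^{-a}$.

Take $a=4b+5$, and let $n$ be a sufficiently large fixed power of $\nu$. Use (6), with $h=1$ for a partition constraint and $h=|E|$ for a cardinality constraint. The latter choice is allowed when $q(n)\ge n^{\Omega(1)}$. For large $\nu$, we have $(\ln\nu)^{-a}<K^{-4}$.

*Key samples.* Create a key sample $(v,e,\sigma)$ for each vertex $v$, edge $e$ incident to $v$, and color $\sigma$. There are at most $2\nu^2\le n/2$ of them. A set $A$ of key samples assigns to $v$ the list

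$$C_v(A)=\{\sigma:(v,e,\sigma)\in A\text{ for every edge }e\text{ incident to }v\}.$$

Call $A$ *qualified* if every edge $vv'$ has an accepted pair in $C_v(A)\times C_{v'}(A)$. This condition is a monotone formula of polynomial size, a connection also used in [6].

Share $\theta$ according to this formula by the scheme of Benaloh and Leichter [4]. Start with a binary encoding of $\theta$ at the root. An OR gate passes its string to every child. An AND gate passes uniformly random strings whose XOR is its own string. The label of a key sample lists the strings at its leaves. By [4], qualified sets determine $\theta$ and all other sets are blind.

For the cardinality version, the batch size is $k$. For the partition version, copy the payoff samples into $k$ clusters, and add one cluster of key samples for each incident pair $(v,e)$. In both versions, a batch contains at most $k$ payoff samples and at most $2K|E|$ key samples.

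*Completeness.* If a coloring satisfies all edges, its $2|E|$ key samples form a feasible, qualified batch. This batch reveals $\theta$, so Lemma 7 gives $\mathrm{OPT}\le3$.

*Soundness.* Suppose a qualified set $A$ has at most $2K^2|E|$ elements. Since $\sum_v\deg(v)|C_v(A)|\le|A|$, the average of $|C_v(A)|+|C_{v'}(A)|$ over edges $vv'$ is at most $2K^2$. Color each vertex independently and uniformly from its list. An edge $vv'$ is accepted with probability at least $4/(|C_v(A)|+|C_{v'}(A)|)^2$. By Jensen's inequality, the value is at least $K^{-4}$.

Thus, when the value is at most $(\ln\nu)^{-a}$, every policy satisfies the hypothesis of Lemma 8, and $\mathrm{OPT}\ge K/2$.

*Tractability.* The labels have polynomial length, and $f$ has an explicit formula. Both sharing schemes are linear. Gaussian elimination therefore checks the consistency of observed shares, recovers the secrets they determine, and computes their probability given those secrets. If the observed key samples are qualified, then $\theta$ is known, and $P(S)$ and $\Delta(B\mid S)$ are immediate.

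Otherwise, conditioning on $S$ amounts to conditioning $\theta$ on the depths of labeled samples and on the revealed sets $Z_i$. These are separate conditions on the independent variables $d_j(x)$. So $P(S)$ is an explicit product, and the depths remain independent. In each phase, the revealed sets form an initial segment. Every sample therefore has either a known depth in that phase or a depth drawn from one common distribution.

It follows that the unknown part of the layer counts of $B$ is multinomial. Dynamic programming over the layers, recording the number of samples placed and the accumulated deficit, gives the distribution of $\delta_j(S\cup y_B)$. The phases are independent, so multiplying distribution functions gives the distribution of $\max\{0,a_1,\dots,a_J\}$, and hence $\Delta(B\mid S)$. All numbers involved have polynomial bit length. The required circuits can thus be constructed in polynomial time, which proves NP-hardness.

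*Policies.* Suppose a randomized polynomial-time policy has ratio at most $K/12$. Sample the labels from $P$, which takes polynomial time up to negligible error, and simulate the policy for $K-1$ rounds. In the completeness case, its expected cost is at most $K/4$, so it finishes with probability at least $3/4$. In the soundness case, Lemma 8 bounds this probability by $1/2$. Repeating the simulation distinguishes the two cases and gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
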